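# Uniform Errors of Bayesian Step-Function Classifiers and a Conjecture of Coram and Lalley

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior distribution of a binary regression function in the supremum norm, under hierarchical priors on step functions. Coram and Lalley conjectured in 2006 that their uniform mixture priors, and the dyadic priors of Diaconis and Freedman, are consistent in this norm. We disprove the conjecture for both families: a single prior of full support on the number of steps makes the posterior inconsistent at every non-constant Hölder function with values in $(0,1)$. We then determine when the conjecture holds for the priors used in practice. With a geometric or power-law number of steps, the uniform mixture posterior is consistent on the $\beta$-Hölder functions other than the constant $1/2$ if and only if $\beta>1/2$, and we find its rate up to logarithmic factors. With a Poisson number of steps, it attains the minimax rate $(\log n/n)^{\beta/(2\beta+1)}$ for all $\beta\in(0,1]$ simultaneously, with no additional logarithm.

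## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent labelled examples, with $X_i$ uniform on $[0,1]$ and $Y_i\in\{0,1\}$. The *regression function*
$$f(x)=P(Y_i=1\mid X_i=x)$$
describes the classification problem completely. A basic Bayesian method for learning $f$ draws a number $m$ from a *hierarchy prior* $\nu$, cuts $[0,1]$ into $m$ cells, and gives each cell an independent uniform success probability. The data turn this prior into a posterior $\Pi_n$ on step functions $g$. This is the one-dimensional prototype of Bayesian decision trees and partition models.

Diaconis and Freedman [5, 6] analysed the method for dyadic cells, and Coram and Lalley [4] for cells with uniformly random endpoints. In both cases no complexity penalty is needed: if $\nu$ has infinite support and $f\not\equiv1/2$, then the posterior concentrates on every $L^1$-neighbourhood of $f$.

The $L^1$-distance controls the error at a random input. A guarantee for all inputs at once requires the supremum norm. Coram and Lalley left consistency in this norm open "for either the uniform mixture priors or the Diaconis–Freedman priors, even for smooth $f$", and they conjectured that it holds [4, Section 1.5]. We consider two questions. Is the conjecture true? When the uniform error does vanish, how fast does it vanish?

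Posterior convergence in the supremum norm has since been established for several other priors. These include wavelet series and histograms of prescribed resolution [9, 2], and spike-and-slab priors [11]. Closest to our setting, Castillo and Ročková [3] showed that dyadic Bayesian trees attain the minimax rate up to an unavoidable logarithmic factor, and Ročková and Rousseau [14] obtained locally adaptive rates for partition priors that are designed to repel short cells. These results do not cover independent uniform split points. Green [10] had already observed that such points produce short cells which the likelihood hardly penalises, and he changed his prior to avoid them. One such cell is enough to spoil the supremum norm.

Our first result is that the conjecture is false for both families, even for linear $f$. The counterexample uses an irregular hierarchy prior.

For regular hierarchy priors the answer depends on the family. Dyadic priors are consistent for every Hölder exponent $\beta>0$. For uniform mixture priors the answer is governed by the exponent $a$ in $m\nu_{m+1}/\nu_m\asymp m^a$. The posterior is consistent on the $\beta$-Hölder functions exactly when $\beta>a/2$. Its rate is then
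$$(\log n/n)^{\min\{\beta,\;2\beta-a\}/(2\beta+1)},$$
up to a constant if $\beta>a$ and up to logarithmic factors otherwise. For the geometric prior used in the simulation in [4] we have $a=1$. The conjecture is then true for smooth functions and false for some functions of Hölder exponent $1/2$.

Section 2 introduces the priors and the function classes. Section 3 states the results, and Section 4 interprets them and lists what remains open. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Priors on step functions

A step function $g$ consists of a partition of $[0,1]$ into $m$ intervals $I$, the *cells*, together with *heights* $w_I\in[0,1]$. The $m-1$ interior endpoints are the *splits*. We consider two families of priors $\Pi$.

- In a *uniform mixture prior*, $m$ has law $\nu$ on $\{1,2,3,\dots\}$, and the splits are independent and uniform.
- In a *dyadic prior*, $m$ has law $\nu$ on $\{1,2,4,\dots\}$, and the cells have equal lengths.

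In both families the heights are independent and uniform on $[0,1]$.

Let $N(I)$ be the number of design points $X_i$ in an interval $I$, and let $N_1(I)$ be the number of those with label $1$. With $p_w(y)=w^y(1-w)^{1-y}$, put
$$L(I,w)=\prod_{i:\,X_i\in I}\frac{p_w(Y_i)}{p_{f(X_i)}(Y_i)},\qquad Z(I)=\int_0^1L(I,w)\,dw,\qquad L(g)=\prod_I L(I,w_I).$$
The posterior is $\Pi_n(S)=\mu(S)/Z$, where $\mu(S)=\int_S L\,d\Pi$ and $Z$ is the total mass of $\mu$. A product of factors $L(I,w)$ over fixed disjoint intervals has expectation one, also conditionally on the design.

Given the partition, the posterior heights are independent with laws $\mathrm{Beta}(N_1+1,N-N_1+1)$. We use the sub-Gaussian bound of Marchal and Arbel [12]: if $V\sim\mathrm{Beta}(\alpha,\alpha')$, then
$$E\,e^{\gamma(V-EV)}\le\exp\Big(\frac{\gamma^2}{8(\alpha+\alpha'+1)}\Big)\qquad(\gamma\in\mathbb R).\tag{1}$$
The beta integral and the inequality $\binom N{N_1}w^{N_1}(1-w)^{N-N_1}\le1$ give
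$$\sup_w L(I,w)\le(n+1)\,Z(I).\tag{2}$$

For a uniform mixture prior, we use the ordered splits and the heights as coordinates. Then $\mu$ has Lebesgue density $c_mL(g)$, where $c_m=(m-1)!\,\nu_m$. The prior weight of one additional split is
$$\lambda_m=c_{m+1}/c_m=m\,\nu_{m+1}/\nu_m .$$

### 2.2 Hierarchy priors and regression functions

Let $\nu$ have full support. We use the following terms, in which $b,c,C$ are arbitrary positive constants.

- $\nu$ is *tame* if $\nu_{m'}\le(2m)^{Cm}\nu_m$ whenever $m'\ge m$.
- $\nu$ has *order at most* $a\ge0$ if $c\,m^{-b}\le\lambda_m\le Cm^a$ for all $m$.
- $\nu$ has *exact order* $a\ge 0$ if $c\,m^a\le\lambda_m\le Cm^a$ for all $m$.

The last two terms apply to uniform mixture priors. Every non-increasing $\nu$ is tame. So is every $\nu$ of order at most $a$, because then $\nu_m\ge(2m)^{-Cm}$. An exact order satisfies $a\le1$, since $\nu$ is summable.

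A Poisson number of splits has exact order $0$. Geometric, negative binomial and power-law distributions have exact order $1$. The weights $\nu_m\propto(m!)^{a-1}$ give the orders in between.

For $\beta\in(0,1]$, let $\mathcal C^\beta$ be the set of functions $f:[0,1]\to(0,1)$ with $|f(x)-f(y)|\le H|x-y|^\beta$ for some $H$. Write $\operatorname{osc}_If=\sup_If-\inf_If$. We call $f\in\mathcal C^\beta$ *$\beta$-rough* if there are an interval $B$ and a constant $c>0$ such that
$$\operatorname{osc}_If\ge c|I|^\beta\qquad\text{for all intervals }I\subseteq B.$$
Every non-constant continuously differentiable $f$ is $1$-rough. For $\beta<1$ and large $\omega$, the Weierstrass function $\sum_j\omega^{-\beta j}\sin(\omega^jx)$, rescaled to take values in $(0,1)$, is $\beta$-rough [7, Example 11.3].

We say that the posterior *concentrates* on sets $S_n$ if $\Pi_n(S_n)\to1$ in probability. It is *uniformly consistent* at $f$ if it concentrates on $\{\|g-f\|_\infty\le t\}$ for every $t>0$. Throughout, $f$ is fixed as $n\to\infty$.

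## 3 Uniform consistency and rates

We begin with the conjecture in the generality of [4], where $\nu$ is only required to have infinite support.

**Theorem 1.** *For each of the two families there are a hierarchy prior $\nu$ of full support and sample sizes $n_1<n_2<\cdots$ with the following property. For every $\beta\in(0,1]$, every non-constant $f\in\mathcal C^\beta$ and every $t<1/2$,*
$$\Pi_{n_j}\big(\|g-f\|_\infty\le t\big)\to0\qquad\text{in probability.}$$

These posteriors are $L^1$-consistent by [4, 6]. Along the sequence $n_j$, their uniform error is nevertheless asymptotically worse than that of the constant guess $1/2$.

For dyadic priors a weak regularity assumption removes the problem.

**Theorem 2.** *A dyadic prior with tame $\nu$ is uniformly consistent at every $f\in\mathcal C^\beta$ with $f\not\equiv1/2$, for every $\beta\in(0,1]$.*

For uniform mixture priors, a bound on the number of cells does not bound their lengths from below. The next two theorems are our main results.

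**Theorem 3.** *Consider a uniform mixture prior with $\nu$ of order at most $a$, and let $f\in\mathcal C^\beta$ with $\beta>a/2$. Assume that $f\not\equiv1/2$, or that $\nu_m$ decays at least exponentially. Then there is a constant $C$ such that:*

- *If $\beta>a$, the posterior concentrates on*
$$\|g-f\|_\infty\le C\,(\log n/n)^{\beta/(2\beta+1)}.$$
- *If $a/2<\beta\le a$, the posterior concentrates on*
$$\|g-f\|_\infty\le(\log n)^C\,(\log n/n)^{(2\beta-a)/(2\beta+1)}.$$

The first rate is the minimax rate for Hölder functions in the supremum norm [16]. A Poisson hierarchy prior attains it without knowledge of $\beta$. For a geometric prior and Lipschitz $f$, the second case gives $n^{-1/3}$ up to logarithms, which is again the minimax exponent.

For $\beta<a$ the second rate is polynomially slower than the minimax rate. This loss is real.

**Theorem 4.** *Consider a uniform mixture prior with $\nu$ of exact order $a$, and let $f$ be $\beta$-rough with $\beta<a$. There are $t_0,C>0$ such that, for every sequence $t_n\in(0,t_0]$,*
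$$\Pi_n\big(\|g-f\|_\infty\le t_n\big)\le C\,t_n\,(n/\log n)^{(2\beta-a)/(2\beta+1)}+o_P(1).$$
*In particular:*

- *If $a/2<\beta<a$, balls of radius $o\big((\log n/n)^{(2\beta-a)/(2\beta+1)}\big)$ around $f$ have vanishing posterior mass.*
- *If $\beta=a/2$, a ball of small fixed radius has posterior mass at most $1/2+o_P(1)$.*
- *If $\beta<a/2$, the ball of radius $t_0$ has vanishing posterior mass.*

Theorems 3 and 4 together give the following criterion, which includes the boundary case.

**Theorem 5.** *A uniform mixture prior with $\nu$ of exact order $a$ is uniformly consistent at every $f\in\mathcal C^\beta$ with $f\not\equiv1/2$ if and only if $\beta>a/2$.*

## 4 Discussion

The exponents in Section 3 have a simple heuristic explanation. A $\beta$-rough function needs $m\asymp(n/\log n)^{1/(2\beta+1)}$ cells. At each split the posterior may insert a spurious cell whose height is wrong by about $t$. The data can fail to reject such a cell only if its length is at most of order $\log n/(nt^2)$. Multiplying this length by the range $t$ of the height, the weight $\lambda_m$ of the new split, and the number $m$ of locations suggests the following:

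- A posterior draw has about $\lambda_m\,m\log n/(nt)\asymp m^{a-2\beta}/t$ spurious cells with error $t$.

The uniform error is then the larger of the approximation error $m^{-\beta}$ and the spurious error $m^{a-2\beta}$. Spurious cells are short, so they have little effect on the $L^1$-distance. Heavy tails of $\nu$ do not harm $L^1$-consistency at $f\not\equiv1/2$, but in the supremum norm even a geometric tail can be too heavy.

Our bounds leave a logarithmic gap when $a/2<\beta\le a$. We conjecture that the lower bound is the correct one:

- In the second case of Theorem 3, the factor $(\log n)^C$ can be replaced by any sequence that tends to infinity.

We have not treated functions that attain the values $0$ or $1$, or uniform mixture priors for which $\lambda_m$ decays faster than every power of $m$. Uniform consistency of the posterior implies uniform consistency of its mean. The negative results, like the conjecture itself, concern the posterior distribution, and we do not know whether the posterior mean has the same threshold.

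## A Proofs

The constants $c,C>0$ may change from line to line. They depend only on $f$, $\beta$, $\nu$ and $a$, and $n$ is assumed to be large. "With high probability" refers to the data and means with probability tending to one. Fix $\kappa>0$ with $\kappa\le f\le1-\kappa$, and put
$$m_n=\big\lceil(n/\log n)^{1/(2\beta+1)}\big\rceil,\qquad h=1/m_n,\qquad \sigma(\ell)=\sqrt{\frac{\log n}{n\min\{\ell,h\}}}.$$
Then $\sigma(h)\asymp h^\beta$.

Section A.2 uses the standard testing and prior mass arguments of [15, 1, 8]. It also uses the observation of [4, 6] that very fine partitions resemble the prior mean $1/2$. Sections A.3–A.5 compare the posterior weights of step functions that differ by a local change. Comparisons of this kind were used for wavelet and tree priors in [11, 3].

### A.1 The data

**Lemma 6.** *With high probability the following hold for all intervals $I$, with $N=N(I)$.*

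*(a)* $\ n|I|/2-C\log n\le N\le2n|I|+C\log n$.

*(b)* $\ \big|\sum_{X_i\in I}(Y_i-f(X_i))\big|\le C\sqrt{N\log n}$.

*(c) If $\sup_I|w-f|\le\eta\le\kappa/2$, then $|\log L(I,w)|\le C\big(N\eta^2+\eta\sqrt{N\log n}\big)$.*

*Proof.* For (a), apply Chernoff's bound to the intervals with endpoints in $n^{-1}\mathbb Z$, and approximate $I$ from inside and outside. Given the design, intervals cut out at most $n^2$ non-empty sets of design points, so (b) follows from Hoeffding's inequality.

For (c), let $\varphi$ be the logit function, let $f_i=f(X_i)$, and let $D$ be the binary Kullback–Leibler divergence. Then
$$\log L(I,w)=\sum_{X_i\in I}(Y_i-f_i)\big(\varphi(w)-\varphi(f_i)\big)-\sum_{X_i\in I}D(f_i\|w).$$
The second sum lies in $[0,CN\eta^2]$. Let $f_*$ be the value of $f$ at the leftmost design point of $I$, and split the coefficient in the first sum into $\varphi(w)-\varphi(f_*)$ and $\varphi(f_*)-\varphi(f_i)$. Both are at most $C\eta$ in absolute value. The first part is controlled by (b). The second does not involve $w$, so Hoeffding's inequality and the same union bound apply to it. ∎

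Pathwise estimates below are made on this event.

### A.2 The number of cells

**Lemma 7.** *Let $m\to\infty$ in the support of $\nu$ and $\eta\to0$ be deterministic sequences with $\eta\ge m^{-\beta}$ and $n\eta^2\to\infty$. For both families, with high probability,*
$$Z\ge\nu_m\exp\big(-Cm\log(1/\eta)-Cn\eta^2\big).$$
*In particular, $Z\ge e^{-o(n)}$ with high probability if $\nu$ has infinite support.*

*Proof.* With probability at least $e^{-m}$, the $m-1$ uniform splits fall one into each of $m-1$ equal intervals. All cells then have length at most $2/(m-1)$, as they do in the dyadic case. With probability at least $\eta^m$, every height is within $\eta$ of the value of $f$ at the left end of its cell. Hence $S=\{\|g-f\|_\infty\le C\eta\}$ has prior mass at least $\nu_m(\eta/e)^m$.

By Jensen's inequality, $\log(\mu(S)/\Pi(S))$ is at least the average of $\log L(g)$ over $S$. This average is a sum of $n$ independent terms with means at least $-C\eta^2$ and variances at most $C\eta^2$. Chebyshev's inequality gives the bound. For the last claim, let $m$ grow sufficiently slowly and take $\eta=m^{-\beta}$. ∎

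**Lemma 8.** *Let $J$ be an interval, $\tau>0$, and $S=\{g:|\int_J(g-f)|\ge\tau\}$. Then $\mu(S)\le e^{-n\tau^2/16}$ with probability at least $1-3e^{-n\tau^2/16}$.*

*Proof.* Let $P_g$ be the law of the data when the regression function is $g$. Under $P_g$, the statistic $U=n^{-1}\sum_i1_J(X_i)(Y_i-f(X_i))$ has mean $\int_J(g-f)$. Let $\mathcal E=\{|U|<\tau/2\}$. Hoeffding's inequality gives $P_f(\mathcal E^c)\le2e^{-n\tau^2/8}$ and
$$E_f[\mu(S)1_{\mathcal E}]=\int_SP_g(\mathcal E)\,d\Pi(g)\le e^{-n\tau^2/8}.$$
Now apply Markov's inequality. ∎

**Lemma 9.** *If $f\in\mathcal C^\beta$ is not constant and $1\le k\le\log n$, then with high probability*
$$\mu(m\le k)\le\exp\big(-cn\,k^{-2-2/\beta}\big).$$

*Proof.* Let $\Delta=\operatorname{osc}_{[0,1]}f$. If $g$ has at most $k$ cells, then some cell $I$ has $\operatorname{osc}_If\ge\Delta/k$. Thus $|I|\ge(\Delta/(Hk))^{1/\beta}$, and $|w_I-f|\ge\Delta/(2k)$ somewhere in the closure of $I$. Consequently $g-f$ has constant sign and absolute value at least $\Delta/(4k)$ on an interval of length $(\Delta/(4Hk))^{1/\beta}$.

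This interval contains a member $J$ of a fixed partition of $[0,1]$ into $O(k^{1/\beta})$ equal intervals. For this member, $|\int_J(g-f)|\ge ck^{-1-1/\beta}$. Apply Lemma 8 to all members of the partition. ∎

**Proof of Theorem 1.** Define powers of two by $k_1=1$ and $k_{j+1}=2^{8^{k_j}}$, and put $n_j=2^{k_j}k_{j+1}$. Then $n_j/k_{j+1}\le\sqrt{\log n_j}$. Let $\nu_m$ be proportional to $2^{-j}$ for $m=k_j$, and to $2^{-m}e^{-n_j}$ for the admissible $m$ with $k_j<m<k_{j+1}$.

Take $n=n_j$. We apply Lemma 7 with $m=k_{j+1}$ and $\eta^2=2^{-k_j}$, Lemma 9 with $k=k_j$, and Markov's inequality. With high probability they give, respectively,
$$Z\ge\exp(-Cnk_j2^{-k_j}),\qquad\mu(m\le k_j)\le\exp(-cnk_j^{-2-2/\beta}),\qquad\mu(k_j<m<k_{j+1})\le e^{-n/2}.$$
So the posterior concentrates on $m\ge k_{j+1}\ge n/\sqrt{\log n}$.

Fix a partition with that many cells, and let $0<\varepsilon<1/2-t$. At least $m/2$ cells contain $N\le2\sqrt{\log n}$ design points. The posterior height of such a cell is distributed as an order statistic of $N+1$ uniform variables. It therefore lies in each of $[0,\varepsilon]$ and $[1-\varepsilon,1]$ with probability at least $\varepsilon^{N+1}=n^{-o(1)}$. At least one of these two events forces $\|g-f\|_\infty>t$. The heights are independent, so the conditional probability of $\|g-f\|_\infty\le t$ is at most $\exp(-n^{1-o(1)})$. ∎

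**Lemma 10.** *Let $f\in\mathcal C^\beta$. Assume that $\nu$ is tame and $f\not\equiv1/2$, or that $\nu$ has order at most $a$ and decays at least exponentially. Put $\bar m=C_1m_n\log n$ with $C_1$ large. Then the posterior concentrates on the functions with $m\le\bar m$ and*
$$\sup_I|w_I-f|\le\operatorname{osc}_If+C\sqrt{\frac{\log n}{n|I|}}\qquad\text{for all cells }I.\tag{3}$$

*Proof.* Choose an admissible $m_*\in[m_n,2m_n]$. Lemma 7 with $\eta=h^\beta$ gives, with high probability,
$$Z\ge\nu_{m_*}e^{-Cm_n\log n}.\tag{4}$$
Under the second assumption, $\nu_{m_*}\ge e^{-Cm_n\log n}$ and $E\mu(m>\bar m)\le Ce^{-c\bar m}$. The bound on $m$ then follows from Markov's inequality.

Under the first assumption, choose an interval $J$ with $|\int_J(f-1/2)|=2\tau>0$, and let $S$ be as in Lemma 8. Lemmas 7 and 8 give $\Pi_n(S)\to0$. Outside $S$ we have $|\int_J(g-1/2)|\ge\tau$, and we bound the prior probability of this event given $m$.

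Select each cell by an independent fair coin, and let $V$ be the total length selected. By the symmetry of the heights about $1/2$,
$$E\,e^{\gamma\int_J(g-1/2)}\le E\prod_I\cosh(\gamma|I|/2)=E\,e^{\gamma(V-1/2)}.$$
If $k$ cells are selected, then $V=k/m$ for the dyadic prior. For the uniform mixture prior, $V\sim\mathrm{Beta}(k,m-k)$ by the aggregation property of the Dirichlet distribution, with $V=k/m$ when $k\in\{0,m\}$. By (1) and Hoeffding's lemma for $k/m$, the last expectation is at most $e^{\gamma^2/(4m)}$. So the event has prior probability at most $2e^{-m\tau^2}$.

Tameness now gives
$$E\mu\big(S^c\cap\{m>\bar m\}\big)\le\nu_{m_*}\,e^{Cm_n\log n-\bar m\tau^2}.$$
For large $C_1$ this is negligible compared with (4).

Finally, (3) is trivial for cells with $n|I|\le C'\log n$, provided $C$ is large. If $C'$ is large, the other cells have $N(I)\ge n|I|/4$. For each of them, (1) and Lemma 6(b) show that (3) fails with conditional posterior probability at most $n^{-2}$. There are at most $\bar m\le n$ cells. ∎

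**Proof of Theorem 2.** Apply Lemma 10. The cells have length at least $1/\bar m$, so the last term in (3) tends to zero. If $f$ is constant, the oscillation term vanishes. Otherwise Lemmas 7 and 9 give $\Pi_n(m\le k)\to0$ for each fixed $k$, and for $m>k$ the oscillation term is at most $Hk^{-\beta}$. ∎

### A.3 Long cells

From now on $\Pi$ is a uniform mixture prior, $\nu$ has order at most $a$ with $a<1+\beta$, and Lemma 10 applies. This covers the assumptions of Theorems 3 and 4.

Call a cell $I$ with height $w$ *accurate* if
$$\sup_I|w-f|\le K\sigma(|I|).$$
Let $\mathcal A$ be the set of step functions with at most $\bar m$ cells, all of them accurate.

**Lemma 11.** *For a sufficiently large constant $K$, the posterior concentrates on $\mathcal A$.*

*Proof.* Cells shorter than $2h$ are covered by (3). For the others, divide $[0,1]$ into $m_n$ grid intervals of length $h$, and fix one of them, $J_0=[x,x+h]$. Let $S$ be the set of $g$ with $m\le\bar m$ such that $J_0$ lies in a single cell $I$ and $|w_I-f(x)|\ge K'\sigma(h)$.

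Choose $u$ in the first third and $v$ in the last third of $J_0$. These points cut $I$ into $I_1$, $J=[u,v]$ and $I_2$. By Lemma 6, $N(J)\ge nh/12$, and $\bar y=N_1(J)/N(J)$ is within $C\sigma(h)$ of $f(x)$. For large $K'$, Pinsker's inequality gives
$$L(J,w_I)\le L(J,\bar y)\,e^{-2N(J)(w_I-\bar y)^2}\le L(J,\bar y)\,n^{-K'^2/24}.$$
Together with (2), this yields
$$L(I,w_I)\le(n+1)^3\,n^{-K'^2/24}\,Z(I_1)Z(J)Z(I_2).$$
The lower bound on $\lambda_m$ gives $c_m\le n^Cc_{m+2}$ for $m\le\bar m$.

Average over $u,v$ and integrate over $S$. The refined partition has exactly two splits in $J_0$, so it determines $u$, $v$ and the original partition. Therefore $\mu(S)\le9h^{-2}n^{C-K'^2/24}Z$. For large $K'$, the sum of these bounds over all grid intervals is $o(Z)$.

In a cell of length at least $2h$, every point is within $2h$ of the left end of a grid interval contained in the cell. Outside the sets $S$, the error on such a cell is thus at most $K'\sigma(h)+H(2h)^\beta$. ∎

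### A.4 Short cells

A *run* $q$ is a sequence of consecutive cells together with their heights. We write $L(q)$ for the product of their likelihood ratios, so $E\,L(q)=1$ for each fixed $q$.

Fix one endpoint of a cell and let $\ell\le h$. The pairs (length, height) that give an accurate cell of length at most $\ell$ form a set of area at most
$$\int_0^\ell2K\sigma(x)\,dx=4K\ell\,\sigma(\ell).\tag{5}$$
Let $\bar\lambda=C\bar m^a$ be an upper bound for $\lambda_1,\dots,\lambda_{\lceil\bar m\rceil}$. Since $a<1+\beta$,
$$\theta:=4K\bar\lambda\,h\,\sigma(h)\le n^{-c}.\tag{6}$$

**Lemma 12.** *There is a constant $r_0$ such that the posterior concentrates on the set $\mathcal A'$ of those $g\in\mathcal A$ in which every run of $r_0$ cells has total length greater than $h$.*

*Proof.* Fix $r\ge3$. For $0<v-u\le h$, let $T(u,v)$ be the integral of $L(q)$ over the runs of $r$ accurate cells from $u$ to $v$, with respect to their inner splits and their heights. Integrating Lemma 6(c) over the heights within $\sigma(h)$ of $f(u)$ shows that $Z([u,v])\ge n^{-C}$.

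Merging such a run into a single cell gives a partition with one marked cell, and there are at most $\bar m$ choices for the mark. The posterior mass of the functions in $\mathcal A$ that contain such a run is therefore at most
$$\bar m\,\bar\lambda^{r-1}\,n^C\sup_{u,v}T(u,v).$$

To bound the supremum, condition on the design. The factor $L(q)$ depends on $u,v$ only through the set of design points in $[u,v]$, which has at most $n^2+1$ possible values. Fix this set. Enlarge the domain of integration by letting the first inner split and the two outer heights range over $[0,1]$, requiring only that the $r-2$ middle cells be accurate and of length at most $h$. Points of the fixed set that lie outside the middle cells receive the outer heights. The integrand still has mean one, so (5) gives
$$E\sup_{u,v}T(u,v)\le(n^2+1)\big(4Kh\sigma(h)\big)^{r-2}.$$
The posterior mass is thus $O_P(n^C\theta^{r-2})$, with $C$ independent of $r$. By (6) it tends to zero for large $r$. ∎

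The next lemma is the main step. The posterior might place its splits exactly where the labels are atypical, so we cannot take expectations at the splits directly. Instead we remove a short run, and let the remaining split move over a window on which the likelihood is nearly constant.

**Lemma 13.** *Let $4\le M\le\log^2n$ and $\ell\le hM^{-r_0}$ be deterministic, and let $\xi_\ell(g)$ be the number of cells of $g$ of length at most $\ell$. Then*
$$\int_{\mathcal A'}\xi_\ell\,d\Pi_n=O_P\Big(n^{C/\sqrt M}\,M^{r_0}\,\bar\lambda\,\sigma(h)\sqrt{\ell/h}\Big),$$
*where $C$ does not depend on $M$.*

*Proof. Isolated runs.* Put $s_r=hM^{r-1-r_0}$. Call a run of $r<r_0$ cells *isolated* if it contains a cell of length at most $\ell$, its total length is at most $s_r$, and each neighbouring cell has length at least $Ms_r/2$.

If $g\in\mathcal A'$, every cell of length at most $\ell$ belongs to an isolated run. To see this, start with the cell itself, whose length is at most $s_1$. Whenever the current run of $r$ cells has a neighbour shorter than $Ms_r/2$, append that neighbour. The new run has length at most $s_r(1+M/2)\le s_{r+1}$. By the definition of $\mathcal A'$, the process stops before the run has $r_0$ cells. Hence $\xi_\ell$ is at most $r_0$ times the number of isolated runs.

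*The likelihood near a run.* Fix $r<r_0$ and write $s=s_r$. Consider an isolated run $q$ that covers $[u,v]$ and has two neighbours, with heights $w_-$ and $w_+$. The neighbours are accurate and $Ms\le h$, so both heights are within $C\sigma(Ms)=o(1)$ of $f$ on $[u-s,v]$. This interval contains at most $Cns$ design points. Lemma 6(c) gives
$$|\log L(J,w_\pm)|\le C\Big(\frac{\log n}M+\frac{\log n}{\sqrt M}\Big)\qquad\text{for all intervals }J\subseteq[u-s,v].\tag{7}$$

*Removing the run.* Write $g=(o,q)$, where $o$ lists the splits and heights that do not belong to $q$, on the left and on the right. For $z\in[u-s,u]$, let $(o,z)$ be the function obtained by deleting the run and letting the two neighbours meet at $z$. Writing $\mu(\cdot,\cdot)$ for the densities, (7) gives
$$\frac{\mu(o,q)}{\mu(o,z)}=\frac{c_m}{c_{m-r}}\,L(q)\,\frac{L([z,u],w_-)}{L([z,v],w_+)}\le\bar\lambda^r\,n^{C/\sqrt M}L(q).$$
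Averaging over $z$, we obtain
$$\mu(o,q)\le\bar\lambda^r\,n^{C/\sqrt M}\,L(q)\;\frac1s\int_{u-s}^u\mu(o,z)\,dz.$$

The left neighbour has length at least $2s$, so $z$ is the only split of $(o,z)$ in $[u-s,u]$. For fixed $q$, different pairs $(o,z)$ are therefore different step functions, and the integral of $\mu(o,z)$ over all of them is at most $Z$. The posterior mean on $\mathcal A'$ of the number of these runs is thus at most
$$\bar\lambda^r\,n^{C/\sqrt M}\,s^{-1}\int_{Q_r}L(q)\,dq.\tag{8}$$
Here $Q_r$ is the set of all runs in $[0,1]$ of $r$ accurate cells of length at most $h$, at least one of which has length at most $\ell$.

*Taking expectations.* The set $Q_r$ does not depend on the data. The integral in (8) therefore has expectation
$$\operatorname{vol}(Q_r)\le r\cdot4K\ell\sigma(\ell)\,\big(4Kh\sigma(h)\big)^{r-1},$$
by (5). We have $\theta\le1$, $s\ge hM^{-r_0}$ and $\ell\sigma(\ell)/h=\sigma(h)\sqrt{\ell/h}$. Markov's inequality now shows that (8) is of the claimed order.

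A run that touches $0$ or $1$ has only one neighbour. We extend that neighbour over the run. The same computation applies, without the average over $z$ and without the factor $s^{-1}\ge1$. Summing over $r<r_0$ completes the proof. ∎

**Proof of Theorem 3.** If $g\in\mathcal A$ and $\xi_\ell(g)=0$ for some $\ell\le h$, then
$$\|g-f\|_\infty\le K\sigma(\ell)=K\sigma(h)\sqrt{h/\ell}.\tag{9}$$
Moreover, $\bar\lambda\sigma(h)\le Cm_n^{a-\beta}(\log n)^a$.

If $\beta>a$, this last quantity is at most $n^{-c}$. Take for $M$ a large constant, and take $\ell=hM^{-r_0}$. The bound in Lemma 13 tends to zero, so the posterior concentrates on $\mathcal A'\cap\{\xi_\ell=0\}$. On this set, (9) gives the error $C\sigma(h)$.

If $a/2<\beta\le a$, take $M=\log^2n$, so that $n^{C/\sqrt M}$ is constant. Define $\ell$ by
$$\sqrt{\ell/h}=m_n^{\beta-a}(\log n)^{-2r_0-a-1}.$$
Then $\ell\le hM^{-r_0}$, and the bound in Lemma 13 is $O_P(1/\log n)$. Now (9) gives the error $Cm_n^{a-2\beta}(\log n)^{2r_0+a+1}$. ∎

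### A.5 Spurious cells

**Proof of Theorem 4.** Write $t=t_n$ and $\rho=m_n^{a-2\beta}$. We must prove the bound $Ct/\rho+o_P(1)$. We may assume that $t\ge\min\{1,\rho\}/\log n$, because increasing $t$ to this value changes the bound by $o(1)$. Since $\beta<a$, it follows that
$$t/\sigma(h)\ge n^{2\delta}\tag{10}$$
for some $\delta>0$ that depends only on $a$ and $\beta$.

*Many splits are free.* Let $\ell_1=h(\log n)^{-2r_0}$, and call a split *free* if both adjacent cells are longer than $\ell_1$. If $g\in\mathcal A$, every cell of length at least $h$ has $\operatorname{osc}_If\le2K\sigma(h)$. By roughness, each cell meets $B$ in an interval of length at most $Ch$, and hence $m\ge cm_n$.

Lemma 13 with $M=\log^2n$ shows that the posterior mean of $\xi_{\ell_1}$ on $\mathcal A'$ is $O_P(m_n^{a-\beta}(\log n)^C)=o_P(m_n)$. So the posterior concentrates on the functions in $\mathcal A$ with at least $cm_n$ free splits. Let $S$ be the set of those functions that also satisfy $\|g-f\|_\infty\le t$. It suffices to show that $\Pi_n(S)\le Ct/\rho$ with high probability.

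*Every window supports spurious cells.* Divide $[0,1]$ into equal *windows* $W$ of length $s\asymp\ell_1/\log^2n$. Divide each window into $k$ equal *blocks* of length
$$\ell_2\asymp\frac{\varepsilon\log n}{nt^2},$$
where $\varepsilon>0$ is a small constant and both lengths are within a factor two of the stated values. By (10), $k\ge n^{3\delta}$, and $f$ oscillates by $o(t)$ on each window.

Let $t_0\le\kappa/4$. For a block $G$ with left endpoint $x$, define
$$Q_G=\{(u,v,w):\ u<v\text{ in }G,\ \ 3t\le w-f(x)\le4t\},\qquad T_G=\int_{Q_G}L([u,v],w)\,du\,dv\,dw.$$
Condition on a design that satisfies Lemma 6(a). The variables $T_G$ are then independent, with mean $t\ell_2^2/2$. On $Q_G$ we have
$$E\,L([u,v],w)^2=\prod_{X_i\in[u,v]}\Big(1+\frac{(w-f(X_i))^2}{f(X_i)(1-f(X_i))}\Big)\le e^{Ct^2N(G)}\le n^{C(\varepsilon+t_0^2)}\le n^\delta,$$
provided $\varepsilon$ and $t_0$ are small. The Cauchy–Schwarz inequality gives $E\,T_G^2\le n^\delta(E\,T_G)^2$.

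Independent non-negative variables satisfy the lower tail bound [13]
$$P\Big(\sum T_G\le\sum E\,T_G-y\Big)\le\exp\Big(-\frac{y^2}{2\sum E\,T_G^2}\Big).$$
The sum over the blocks of one window is therefore below half its mean with probability at most $\exp(-n^{2\delta}/8)$. There are at most $n$ windows. Hence, with high probability,
$$\sum_{G\subseteq W}T_G\ge s\,t\,\ell_2/4\qquad\text{for all windows }W.\tag{11}$$

*Inserting a cell.* Let $g=(o,z)\in S$, where $z$ is a free split in a window $W$. The window lies in the union of the two cells adjacent to $z$. Their heights $w_\pm$ are within $C\sigma(\ell_1)$ of $f$ on $W$. Lemma 6 and the choice of $s$ give $|\log L(J,w_\pm)|\le C$ for all intervals $J\subseteq W$.

Let $q=(u,v,w)$ belong to $Q_W=\bigcup_{G\subseteq W}Q_G$. Replace the split $z$ by a new cell $[u,v]$ of height $w$, and call the result $(o,q)$. Since $\lambda_m\ge cm_n^a$,
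$$\mu(o,q)\ge c\,m_n^a\,L([u,v],w)\,\mu(o,z).$$
Integrate over $q$, use (11), and average over $z\in W$. This gives
$$\int_{Q_W}\mu(o,q)\,dq\ \ge\ c\,m_n^a\,t\,\ell_2\int_W\mu(o,z)\,1\{(o,z)\in S,\ z\text{ is free}\}\,dz.\tag{12}$$

Now integrate (12) over those $o$ for which its right side is positive, and sum over the windows. Every $g\in S$ has at least $cm_n$ free splits, so the right side becomes at least $c\,m_n^{1+a}\,t\,\ell_2\,\mu(S)$.

In each function $(o,q)$ on the left, the error exceeds $2t$ on the new cell and is below $2t$ on all other cells. The function therefore determines $o$, $q$ and $W$. No function is counted twice, so the left side becomes at most $Z$. We conclude that
$$\Pi_n(S)\le\frac C{m_n^{1+a}\,t\,\ell_2}\le\frac{C\,n\,t}{m_n^{1+a}\log n}\le C\,t\,m_n^{2\beta-a}=Ct/\rho.\qquad∎$$

Theorem 5 follows from Theorem 3 when $\beta>a/2$. When $\beta\le a/2$, it follows from Theorem 4 applied to a rescaled Weierstrass function.
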